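\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cqfd}{\hfill\rule{2mm}{2mm}\medbreak}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Exact linearization of 1-D inhomogeneous quasilinear hyperbolic systems by boundary feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n\times n$ strictly hyperbolic quasilinear systems with source terms and nonzero speeds, controlled at one end of an interval. Suppose that the linearized boundary coupling at the other end has full row rank. We construct a static nonlinear feedback and a nonlinear change of state which turn the closed loop, for small Lipschitz solutions, exactly into decoupled linear transport equations with arbitrarily fast exponential decay. The change of state is bi-Lipschitz in $L^2$ and in $L^\infty$, and the rank condition is necessary for this target. For semilinear systems with a globally Lipschitz source and a linear boundary coupling satisfying a generic rank condition, we obtain a global linearization onto a target that vanishes in finite time.
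\end{abstract}

\section{Introduction and Main Results}

Let $u=(u_1,\dots,u_n)^T$ be governed by the inhomogeneous quasilinear system
\begin{equation}\label{sys}
u_t+A(x,u)u_x=F(x,u),\qquad x\in[0,1],\ t\ge0 .
\end{equation}
We work in the setting of Hu, Vazquez, Di Meglio and Krstic \cite{HVDK}. The functions $A$, $F$ and $\Sigma(x):=\partial_uF(x,0)$ are of class $C^2$, $F(x,0)=0$, and $A(x,0)=\Lambda(x)$ is diagonal with entries
\begin{equation}\label{speeds}
\lambda_1(x)<\dots<\lambda_m(x)<0<\lambda_{m+1}(x)<\dots<\lambda_n(x).
\end{equation}
Here $m\ge1$ and $p:=n-m\ge1$. Writing $u=(u_-,u_+)\in\R^m\times\R^p$, we impose
\begin{equation}\label{bc}
u_+(t,0)=G(u_-(t,0)),
\end{equation}
where $G$ is $C^2$ and $G(0)=0$. The control is $u_-(t,1)$. We set
\[
Q=G'(0),\qquad T_i=\int_0^1\frac{dx}{|\lambda_i(x)|}.
\]

Backstepping aims at carrying a closed-loop system onto a target whose solutions are known. For the nonlinear system itself, this aim reads as follows.

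\medskip
\textbf{Problem (EL).} Are there a feedback $u_-(t,1)=\cB(u(t,\cdot))$ and an invertible change of state $\gamma=\Phi(u)$ under which (\ref{sys}), (\ref{bc}) becomes exactly a stable linear transport system?
\medskip

Three lines of work bear on this problem. The first is linear backstepping. Volterra and Fredholm transformations solve Problem (EL) for linear plants \cite{CVKB,HDVK,CHO17}. For quasilinear plants, the transformation of the linearized system was used in \cite{CVKB} when $n=2$ and in \cite{HVDK} for all $n$. It leaves a quadratic remainder in the target. Lyapunov estimates of this remainder give local $H^2$ stability at any exponential rate.

The second line designs nonlinear controls along the characteristics, often by exchanging the roles of $t$ and $x$ \cite{Li,KW}. It has produced predictive feedbacks for semilinear systems \cite{SA,SAC20} and for $2\times2$ quasilinear systems \cite{SAC22}, and finite-time stabilization of homogeneous quasilinear systems \cite{CN}. These designs prescribe a boundary trace. For a $2\times2$ semilinear system with $Q\ne0$, the state is equivalent to a fixed time window of that trace, so they essentially answer Problem (EL). This equivalence is lost when the travel times depend on the solution, or when several interacting families move in the same direction.

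The third line seeks $\Phi$ as a Volterra series. It was opened by Vazquez and Krstic \cite{VK} for parabolic equations, and was recently adapted by Krstic \cite{K} to transport equations with Volterra nonlinearities. In these works the principal part is linear. The finite-dimensional counterpart of Problem (EL) is the single-step linearization of \cite{KK}. To our knowledge, Problem (EL) has remained open for general quasilinear systems, even when $n=2$.

Our target consists of the $m$ decoupled equations
\begin{equation}\label{target}
\partial_t\gamma_j-\frac1{L_j}\partial_x\gamma_j=0,\qquad
\gamma_j(t,1)=e^{-\mu_jL_j}\gamma_j(t,0),\qquad j=1,\dots,m .
\end{equation}
Let $X$ be the space of Lipschitz functions $[0,1]\to\R^m$ satisfying these boundary conditions. We write $\|\cdot\|_q$ and $\|\cdot\|_\Lip$ for the norms of $L^q(0,1)$ and $W^{1,\infty}(0,1)$, and put
\[
\cD_\delta=\{\phi:\ \|\phi\|_\Lip\le\delta,\ \phi_+(0)=G(\phi_-(0))\}.
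\]
A \emph{trajectory} is a locally Lipschitz function satisfying (\ref{bc}) and, almost everywhere, (\ref{sys}). Given $\cB:\cD_\delta\to\R^m$, the set of compatible states is
\[
\cM=\{\phi\in\cD_\delta:\ \phi_-(1)=\cB(\phi)\}.
\]
A \emph{closed-loop solution} is a trajectory with $u(t,\cdot)\in\cM$ for all $t$.

\begin{thm}\label{main}
Assume that $\operatorname{rank}Q=p$. There are $L_1,\dots,L_m>0$, with sum $T_1+\dots+T_n$, and $\mu_*>0$ with the following property. For all pairwise distinct $\mu_1,\dots,\mu_m\ge\mu_*$, there exist $\delta>0$, $C\ge1$, a feedback $\cB:\cD_\delta\to\R^m$ which is Lipschitz for $\|\cdot\|_\infty$, and a map $\Phi:\cM\to X$, with $\cB(0)=0$ and $\Phi(0)=0$, such that:
\begin{itemize}
\item[(a)] The set $\cM$ is a graph of codimension $m$. Precisely, there is a Lipschitz diagonal matrix $\chi(x)$, with $\chi(0)=0$ and $\chi(1)=I_m$, such that for each $\phi\in\cD_{\delta/C}$ exactly one $c\in\R^m$ gives $(\phi_-+\chi c,\phi_+)\in\cM$. It satisfies $|c|\le C\|\phi\|_\infty$.
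\item[(b)] The set $\Phi(\cM)$ contains the ball of radius $\delta/C$ in $X$. For $\phi,\tilde\phi\in\cM$ and $q\in\{2,\infty\}$,
\begin{gather*}
C^{-1}\|\phi-\tilde\phi\|_q\le\|\Phi(\phi)-\Phi(\tilde\phi)\|_q\le C\|\phi-\tilde\phi\|_q,\\
C^{-1}\|\phi\|_\Lip\le\|\Phi(\phi)\|_\Lip\le C\|\phi\|_\Lip .
\end{gather*}
Moreover $\|\Phi(\phi)-\Phi_0\phi\|_2\le C\|\phi\|_\Lip^2$ for a linear isomorphism $\Phi_0:L^2(0,1)^n\to L^2(0,1)^m$.
\item[(c)] Each $\phi\in\cM\cap\cD_{\delta/C}$ is the initial value of a unique closed-loop solution $u$ on $[0,\infty)$, and $\gamma(t,\cdot)=\Phi(u(t,\cdot))$ solves (\ref{target}).
\end{itemize}
Conversely, if (a)--(c) hold for some target of the form (\ref{target}), then $\operatorname{rank}Q=p$.
\end{thm}

\begin{rem}
The rank condition says that the linearized system is exactly controllable in large time \cite{HO}. The source need not be small, and no structure such as Riemann invariants is required. With $\mu=\min_j\mu_j$, the solutions in (c) satisfy
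\[
\|u(t,\cdot)\|_\Lip\le Ce^{-\mu t}\|\phi\|_\Lip,\qquad
\|(u-\tilde u)(t,\cdot)\|_q\le Ce^{-\mu t}\|\phi-\tilde\phi\|_q .
\]
The feedback is nonlinear, unlike that of \cite{HVDK}. It is the closed loop that is linearized, with no new input. We do not claim that $\Phi$ is continuous for $\|\cdot\|_\Lip$ or that it preserves $H^2$.
\end{rem}

\begin{rem}
The target of \cite{HVDK} cannot replace (\ref{target}). Take
\[
\partial_tu_1-(1+u_2^2)^{-1}\partial_xu_1=0,\qquad \partial_tu_2+\partial_xu_2=0,\qquad u_2(t,0)=u_1(t,0).
\]
For this system that target vanishes at $t=2$. Suppose that $\phi_2\not\equiv0$ and $1\in\operatorname{supp}\phi_1$. Then nonzero values of $u_1$ reach $x=0$ after time $1$, so $u_2(2,\cdot)\ne0$ whatever the control. Every set $\cM$ as in (a) contains arbitrarily small data of this kind.
\end{rem}

This obstruction disappears for semilinear systems, where the linearization can also be made global. Let $N=\max(m,p)$. For $1\le k\le N$ put
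\begin{equation}\label{lengths}
a_k=T_{m+1-k},\qquad b_k=T_{m+k},\qquad \ell_k=a_k+b_k,
\end{equation}
with the conventions $a_k=0$ for $k>m$ and $b_k=0$ for $k>p$.

\begin{thm}\label{semi}
Let $A=\Lambda(x)$ be as above and $G(y)=Qy$. Let $F$ be continuous and globally Lipschitz in $u$, uniformly in $x$, with $F(x,0)=0$. Assume that the first $\min(m,p)$ rows of $Q$ are linearly independent. There are a Lipschitz feedback $\cB:C^0([0,1])^n\to\R^m$ and a bijection $\Phi:L^2(0,1)^n\to L^2(0,1)^N$, with $\Phi(0)=0$, such that:
\begin{itemize}
\item[(a)] $\Phi$ and $\Phi^{-1}$ are globally Lipschitz in $L^2$ and in $L^\infty$.
\item[(b)] $\Phi$ maps $\cM=\{\phi\in C^0:\phi_+(0)=Q\phi_-(0),\ \phi_-(1)=\cB(\phi)\}$ onto $\{\gamma\in C^0:\gamma(1)=0\}$. In particular $\cM$ is dense in $L^2$.
\item[(c)] For each $\phi\in\cM$ the closed loop has a unique continuous solution along the characteristics, and $\gamma(t,\cdot)=\Phi(u(t,\cdot))$ solves
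\begin{equation}\label{target2}
\partial_t\gamma_k-\frac1{\ell_k}\partial_x\gamma_k=0,\qquad \gamma_k(t,1)=0,\qquad k=1,\dots,N.
\end{equation}
\end{itemize}
\end{thm}

To prove Theorem \ref{main} we construct $\Phi^{-1}$ first. A solution of (\ref{target}) is imposed on the waves that leave the interval, and (\ref{sys}) is solved backward from $t=+\infty$. One period of each signal has to fill exactly one round trip through the interval, but the duration of that trip depends on the solution. We therefore read each signal with its own clock, obtained from an Abel equation. Similar changes of time are used to make variable delays constant \cite{BM}.

In \S\ref{lin} we carry out this construction for linear systems with perturbed speeds. The nonlinear feedback is designed in \S\ref{design}. Theorems \ref{main} and \ref{semi} are proved in \S\ref{proof1} and \S\ref{proof2}. Two appendices contain the estimates along the characteristics.

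\section{Preliminaries--Linear Case}\label{lin}

As in \cite[\S3]{HVDK}, we multiply $u_i$ by $\exp(-\int_0^x\Sigma_{ii}/\lambda_i)$. This changes neither $\Lambda$, nor $G$, nor the form of Theorem \ref{main}. Hence we may assume that $M:=\Lambda^{-1}\Sigma$ has zero diagonal. We assume $\operatorname{rank}Q=p$ until the converse is proved in \S\ref{necessity}. The exponent $q$ is always $2$ or $\infty$.

\subsection{Outputs and target system}

Complete the rows of $Q$ to a basis of row vectors of $\R^m$. By Gaussian elimination with row pivoting, this basis can be ordered as $\pi_1,\dots,\pi_m$ so that all leading principal minors are nonzero. Then the matrices
\begin{equation}\label{Qk}
Q_k\ \text{ with rows }\ \pi_1,\dots,\pi_k,e_{k+1}^T,\dots,e_m^T\qquad(0\le k\le m)
\end{equation}
are invertible. If $\pi_j$ is the row of $Q$ which gives the component $i=i(j)>m$, we call $j$ \emph{paired}. Define the output $\cO v$ and the lengths $L_j$ by
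\[
\begin{array}{lll}
(\cO v)_j(t)=v_{i(j)}(t,1),& L_j=T_j+T_{i(j)},&\text{if $j$ is paired},\\[2pt]
(\cO v)_j(t)=\pi_jv_-(t,0),& L_j=T_j,&\text{otherwise}.
\end{array}
\]

For functions of $t\ge0$ we use the norms
\[
[o]_2=\|e^{\omega t}o\|_{L^2},\qquad [o]_\infty=\|e^{2\omega t}o\|_{L^\infty},\qquad [o]_\Lip=[o]_\infty+[o']_\infty .
\]
For functions of $(t,x)$ we also take the supremum over $x$, and $[\,\cdot\,]_\Lip$ includes both first derivatives. The number $\omega$ is fixed in Lemma \ref{back}, and $\mu_*:=2\omega$.

Put $r_j=e^{-\mu_jL_j}$. The solutions of (\ref{target}) are the functions $\gamma_j(t,x)=z_j(t+L_jx)$, where
\begin{equation}\label{per}
z_j(t+L_j)=r_jz_j(t),\qquad t\in\R .
\end{equation}
Let $Z^q$ and $Z^\Lip$ be the spaces of such $z$ which are locally in $L^q$ and locally Lipschitz, respectively. The norms $[z]_q$ and $[z]_\Lip$ are equivalent to the corresponding norms of $\gamma(0,\cdot)$. Thus $X$ is identified with $Z^\Lip$, and the target flow with the shift $z\mapsto z(\cdot+t)$.

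\subsection{The transformation}

A \emph{background} is a function $\bar u(t,x)$ with $[\bar u]_\Lip\le\varepsilon$. The number $\varepsilon>0$ will be decreased finitely many times. Constants $C$ depend neither on $\varepsilon$ nor on the background.

Let $\nu_i(t,x)$ be the reciprocal of the $i$-th eigenvalue of $A(x,\bar u(t,x))$. The $i$-characteristic through $(t,x)$ is the solution $\tau_i(\xi;t,x)$ of $d\tau/d\xi=\nu_i(\tau,\xi)$ with $\tau(x)=t$. We follow it only forward in time. It is bi-Lipschitz in $t$ and in $x$, and $\tau_i-t\ge|\xi-x|/C$. Consider the problem
\begin{equation}\label{linear}
\partial_xv_i+\nu_i\partial_tv_i=(Mv)_i+f_i,\qquad v_+(t,0)=Qv_-(t,0)+g,\qquad \cO v=o,
\end{equation}
understood along the characteristics. Decay at infinity takes the place of an initial condition. The next two lemmas are proved in Appendix A.

\begin{lemma}\label{back}
If $\omega$ is large enough, then for data with finite norms $[\,\cdot\,]_q$ problem (\ref{linear}) has a unique solution with $[v]_q<\infty$, and
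\[
[v]_q+\|v(0,\cdot)\|_q\le C\big([f]_q+[g]_q+[o]_q\big).
\]
For $f=0$ and $g=0$ the solution, denoted by $\cV o$, satisfies $[\cV o]_\Lip\le C[o]_\Lip$. The same holds with $M$ replaced by $0$, in which case we write $\cV^\circ o$.
\end{lemma}

\begin{lemma}\label{smooth}
One has $\|(\cV o-\cV^\circ o)(0,\cdot)\|_{W^{1,q}}\le C[o]_q$.
\end{lemma}

We now define the clocks. Put $\alpha_j(t)=\tau_j(0;t,1)$. Put $\beta_j(t)=\tau_{i(j)}(1;t,0)$ if $j$ is paired, and $\beta_j(t)=t$ otherwise. A $j$-wave entering at time $t$ is seen in the $j$-th output at time $\kappa_j(t):=\beta_j(\alpha_j(t))$.

\begin{lemma}\label{clock}
The equation
\begin{equation}\label{abel}
\theta_j(\kappa_j(t))=\theta_j(t)+L_j,\qquad t\ge0,
\end{equation}
has a unique solution with $[\theta_j-t]_\Lip<\infty$, and $[\theta_j-t]_\Lip\le C[\bar u]_\Lip$. For two backgrounds $\bar u,\tilde u$ one has $[\theta_j-\tilde\theta_j]_q\le C[\bar u-\tilde u]_q$.
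\end{lemma}
\textbf{Proof.} We drop the index $j$. The equation of the characteristics gives $[\kappa-t-L]_\Lip\le C[\bar u]_\Lip$. Hence composition with $\kappa$ has norm at most $(1+C\varepsilon)e^{-\omega L/2}<1$ in each of the three weighted norms. For $\vartheta=\theta-t$, equation (\ref{abel}) reads
\[
\vartheta=\vartheta\circ\kappa+(\kappa-t-L),
\]
which proves the first assertion.

By Gronwall's inequality, $|\kappa-\tilde\kappa|(t)$ is at most $C$ times the integral of $|\bar u-\tilde u|$ along the characteristics that define $\kappa(t)$. Minkowski's inequality then gives $[\kappa-\tilde\kappa]_q\le C[\bar u-\tilde u]_q$. The second assertion follows from
\[
\theta-\tilde\theta=(\theta-\tilde\theta)\circ\kappa+(\tilde\theta\circ\kappa-\tilde\theta\circ\tilde\kappa).
\]
\cqfd

Put $\Theta z=(z_j\circ\theta_j)_{1\le j\le m}$. We also need a correction of finite rank. The sets $S_j=-\mu_j+(2\pi\mathrm{i}/L_j)\mathbb Z$ are disjoint, since the $\mu_j$ are distinct. For $s\in S_j$ let $\mathbf e_s(t)=e^{st}e_j$. These functions form a Riesz basis of the complexification of $Z^2$. A \emph{correction} is an operator
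\[
E\Big(\sum_sz_s\mathbf e_s\Big)(t)=\sum_sz_sE_se^{st},
\]
where $E_s\in\mathbb C^m$, $E_{\bar s}=\overline{E_s}$, and only finitely many $E_s$ are nonzero. It is real, it commutes with shifts, and $[Ez]_\Lip\le C[z]_2$.

Our transformation and its principal part are
\begin{equation}\label{Psi}
\Psi z=\big(\cV(\Theta z+Ez)\big)(0,\cdot),\qquad \Psi^\circ z=(\cV^\circ\Theta z)(0,\cdot).
\end{equation}
When needed, the background is shown as a subscript. By Lemmas \ref{back} and \ref{smooth}, the operator $K=\Psi-\Psi^\circ$ satisfies
\begin{equation}\label{K}
\|Kz\|_{W^{1,q}}\le C[z]_q,\qquad (Kz)_+(0)=Q(Kz)_-(0).
\end{equation}
The identity is clear for $z\in Z^\Lip$, and it extends to $Z^2$ by density. Treating a change of speeds as a source term in (\ref{linear}), and using Lemma \ref{clock}, we also get
\begin{equation}\label{strong}
\|(\Psi_{\bar u}-\Psi_0)z\|_\infty+\|(\Psi^\circ_{\bar u}-\Psi^\circ_0)z\|_\infty\le C[\bar u]_\Lip[z]_\Lip .
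\end{equation}
This estimate loses a derivative, so $\Psi_{\bar u}$ need not be close to $\Psi_0$ in operator norm.

\subsection{The inverse transformation}

For a scalar function $\chi$ and $c\in\R^m$, we write $\chi c$ for the state $(\chi c,0)$.

\begin{lemma}\label{principal}
The map $\Psi^\circ:Z^q\to L^q(0,1)^n$ is an isomorphism whose inverse has norm at most $C$. There are $\eta>0$, independent of the background, and a linear map $J:C^0([0,1])^n\to\R^m$ of norm at most $C$, such that:
\begin{itemize}
\item[(i)] Let $\psi$ be Lipschitz with $\psi_+(0)=Q\psi_-(0)$. Then $z=(\Psi^\circ)^{-1}\psi$ belongs to $Z^\Lip$ if and only if $J\psi=0$. In that case $[z]_\Lip\le C\|\psi\|_\Lip$.
\item[(ii)] Let $\chi:[0,1]\to[0,1]$ be continuous and supported in $[1-\eta,1]$, with $\chi(1)=1$. Then $c\mapsto J(\chi c)$ is lower triangular with unit diagonal.
\end{itemize}
\end{lemma}
\textbf{Proof.} By (\ref{per}) and (\ref{abel}), a function $o$ has the form $\Theta z$ if and only if $o_j\circ\kappa_j=r_jo_j$ for every $j$. Moreover $\theta_j$ maps $[0,\kappa_j(0)]$ onto an interval of length exactly $L_j$. Hence the norms of $z_j$ are equivalent to those of $o_j$ on $[0,\kappa_j(0)]$.

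Let $v=\cV^\circ o$, $y=v_-(\cdot,0)$ and $t_j=\alpha_j(0)$. Then $0=:t_0<t_1<\dots<t_m<t_{m+1}:=\infty$, and $\pi_jy=o_j\circ\beta_j$. The condition $v(0,\cdot)=\psi$ means that
\begin{align}
y_j(\tau_j(0;0,x))&=\psi_j(x)&&(1\le j\le m),\label{d1}\\
o_j(\tau_{i(j)}(1;0,x))&=\psi_{i(j)}(x)&&(j\text{ paired}).\label{d2}
\end{align}
These equations prescribe $y_j$ on $[0,t_j]$ and $o_j$ on $[0,\beta_j(0)]$. The condition $o_j\circ\kappa_j=r_jo_j$ becomes
\begin{equation}\label{d3}
\pi_jy(t)=r_jo_j(\alpha_j^{-1}(t)),\qquad t\ge t_j .
\end{equation}
Its right-hand side is given either by (\ref{d2}) or by a value of $y$ at a time not later than $t-T_1/2$.

Thus, for $t\in(t_k,t_{k+1})$, equations (\ref{d1}) and (\ref{d3}) express $Q_ky(t)$ through $\psi$ and delayed values of $y$. Since $Q_k$ is invertible, the method of steps gives a unique $y$, and hence a unique $z$. A bounded number of steps suffices to determine $z$, so $[z]_q\le C\|\psi\|_q$.

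If $\psi$ is continuous, then $y$ is piecewise continuous. We set
\[
(J\psi)_k=y_k(t_k-)-y_k(t_k+)=\psi_k(1)-y_k(t_k+).
\]
In case (i), $y$ is piecewise Lipschitz and $o_j$ is continuous at $\beta_j(0)$. So the first jump of $y$, if there is one, occurs at some $t_k$. That jump is annihilated by all rows of $Q_{k-1}$ except possibly $e_k^T$. It therefore vanishes exactly when $(J\psi)_k=0$. If there is no jump, the same steps bound the Lipschitz norm. This proves (i).

In case (ii), suppose that $c_1=\dots=c_{k-1}=0$. Then $y=0$ before time $t_k-C\eta$, so $(J\chi c)_j=0$ for $j<k$. If $\eta$ is small, (\ref{d1}) and (\ref{d3}) also give $Q_ky(t_k+)=0$. Hence $(J\chi c)_k=c_k$.\cqfd

By (\ref{K}), the map $\Psi:Z^2\to L^2(0,1)^n$ is Fredholm of index zero. The correction serves to remove its kernel. Finite-dimensional invariant subspaces are used in a similar way for Fredholm backstepping in \cite{CHO16}.

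\begin{lemma}\label{corr}
There is a correction $E$ for which $\Psi_0:Z^2\to L^2(0,1)^n$ is invertible.
\end{lemma}
\textbf{Proof.} We complexify all spaces. Let $\mathcal L=-\Lambda\partial_x+\Sigma$. Let $\mathcal N_s$ be the $m$-dimensional space of solutions of $\mathcal Lw=sw$ with $w_+(0)=Qw_-(0)$. By uniqueness and translation invariance,
\[
\cV_0(e^{st}a)=e^{st}W_sa,\qquad a\in\mathbb C^m,\quad s\in\textstyle\bigcup_jS_j,
\]
where $W_s:\mathbb C^m\to\mathcal N_s$ is injective and hence bijective. In particular $\Psi_0\mathbf e_s=W_s(e_j+E_s)\in\mathcal N_s$ for $s\in S_j$.

Choose $E$ so that $\dim\ker\Psi_0$ is minimal, and suppose that this dimension is positive. Take $z\in\ker\Psi_0$ and $s_0$ with $z_{s_0}\ne0$. Let $Y$ be the space of bounded functionals vanishing on the range of $\Psi_0$. It is finite-dimensional and nonzero.

For small real $h$, add $ha$ to $E_{s_0}$ and $h\bar a$ to $E_{\bar s_0}$. If $s_0$ is real, take $a$ real and make only the first change. Then $\Psi_0$ becomes $\Psi_0+hB$. By the Lyapunov--Schmidt reduction, the new kernel is isomorphic to that of a map $\ker\Psi_0\to Y^*$ of the form $hB_0+O(h^2)$, where $B_0$ is induced by $B$. Minimality forces $B_0=0$. For nonreal $s_0$ this gives
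\[
z_{s_0}\,\varphi(W_{s_0}a)+z_{\bar s_0}\,\varphi(W_{\bar s_0}\bar a)=0,\qquad \varphi\in Y,\ a\in\mathbb C^m .
\]
The linear and antilinear terms vanish separately. For real $s_0$ only the first term is present. In both cases every $\varphi\in Y$ vanishes on $\mathcal N_{s_0}$.

Let $Rf$ be the solution of $(\mathcal L-s_0)w=f$, $w(0)=0$. If $w\in\mathcal N_s$ and $s\ne s_0$, then $Rw-w/(s-s_0)\in\mathcal N_{s_0}$. Consequently, for $\varphi\in Y$,
\[
\varphi(R\Psi_0\mathbf e_s)=\frac{\varphi(\Psi_0\mathbf e_s)}{s-s_0}=0\qquad(s\ne s_0).
\]
Applying $\varphi\circ R$ to $\Psi_0z=0$ shows that $\varphi(R\Psi_0\mathbf e_{s_0})=0$ as well. Thus $\varphi\mapsto\varphi\circ R$ maps $Y$ into itself, and so it has an eigenvalue. This eigenvalue is nonzero because $R$ has dense range. But $R$ is a Volterra operator, whose spectrum is $\{0\}$. This is a contradiction.\cqfd

We fix this correction from now on.

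\begin{proposition}\label{inverse}
For small $\varepsilon$, the map $\Psi:Z^q\to L^q(0,1)^n$ is an isomorphism whose inverse has norm at most $C$. There is a Lipschitz function $\chi$, independent of the background, with $\chi(0)=0$, $\chi(1)=1$ and the following property. For each Lipschitz $\psi$ with $\psi_+(0)=Q\psi_-(0)$, the equation
\begin{equation}\label{inv}
\Psi z=\psi+\chi c
\end{equation}
has a unique solution $(z,c)\in Z^\Lip\times\R^m$, and
\begin{equation}\label{invest}
|c|+[z]_\infty\le C\|\psi\|_\infty,\qquad [z]_\Lip\le C\|\psi\|_\Lip .
\end{equation}
\end{proposition}
\textbf{Proof.} For $q=2$ the index is zero, so a uniform lower bound suffices. We obtain it by collective compactness \cite{An}. If it fails, there are backgrounds with $[\bar u^k]_\Lip\to0$ and functions with $[z^k]_2=1$ such that $\Psi_{\bar u^k}z^k\to0$. By (\ref{K}), along a subsequence, $\Psi^\circ_{\bar u^k}z^k$ converges in $L^2$. Write its limit as $\Psi_0^\circ z$. By (\ref{strong}) and density, $\Psi_{\bar u^k}\to\Psi_0$ and $\Psi^\circ_{\bar u^k}\to\Psi^\circ_0$ strongly. Hence $\Psi^\circ_{\bar u^k}(z^k-z)\to0$, and Lemma \ref{principal} gives $z^k\to z$. Then $[z]_2=1$ and $\Psi_0z=0$, contrary to Lemma \ref{corr}.

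The case $q=\infty$ follows from $z=(\Psi^\circ)^{-1}(\Psi z-Kz)$ and $\|Kz\|_\infty\le C[z]_2$.

Now take a Lipschitz $\chi$ as in Lemma \ref{principal}(ii), and let $z=\Psi^{-1}(\psi+\chi c)$. By (\ref{K}), the function $\Psi^\circ z=\psi+\chi c-Kz$ is Lipschitz and satisfies the boundary condition at $0$. So $z\in Z^\Lip$ if and only if
\begin{equation}\label{ceq}
J(I-K\Psi^{-1})(\psi+\chi c)=0 .
\end{equation}
The inverse of $c\mapsto J(\chi c)$ is bounded independently of $\chi$, whereas $|JK\Psi^{-1}(\chi c)|\le C\|\chi\|_2|c|$. Fix $\chi$ with $\|\chi\|_2$ small. Then (\ref{ceq}) has a unique solution $c$, and $|c|\le C\|\psi\|_\infty$. The bound on $[z]_\infty$ follows. The bound on $[z]_\Lip$ follows from (\ref{K}) and Lemma \ref{principal}(i).\cqfd

\section{Boundary control design for the nonlinear system}\label{design}

A trajectory on $[0,\infty)$ is called \emph{small} if $[u]_\Lip\le\varepsilon$. It can then serve as a background. The following lemma is proved in Appendix B.

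\begin{lemma}\label{nl}
Let $u,\tilde u$ be small trajectories and let $d=u-\tilde u$. Then
\begin{gather}
[d]_q\le C[\cO d]_q,\qquad \|(d-\cV_u\cO d)(0,\cdot)\|_q\le C\varepsilon[\cO d]_q,\label{nl1}\\
[u]_\Lip\le C[\cO u]_\Lip,\qquad [u-\cV_u\cO u]_\Lip\le C[\cO u]_\Lip^2 .\label{nl2}
\end{gather}
Every $o$ with $[o]_\Lip$ small enough is the output of a unique small trajectory $\mathcal U(o)$.
\end{lemma}

We say that $(u,z)$ is a \emph{matched pair} if $u$ is a small trajectory, $z\in Z^\Lip$, $[z]_\Lip\le\varepsilon$, and
\begin{equation}\label{match}
\cO u=\Theta_uz+Ez .
\end{equation}
By uniqueness in Lemma \ref{clock}, the clocks of $u(\cdot+h,\cdot)$ are $\theta_j(\cdot+h)-h$. Since $E$ commutes with shifts, we have for all $h\ge0$
\begin{equation}\label{shift}
(u,z)\text{ matched}\ \Longrightarrow\ \big(u(\cdot+h,\cdot),z(\cdot+h)\big)\text{ matched}.
\end{equation}

\begin{proposition}\label{estimates}
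For small $\varepsilon$, any two matched pairs satisfy
\begin{gather}
C^{-1}[z-\tilde z]_q\le\|(u-\tilde u)(0,\cdot)\|_q\le C[z-\tilde z]_q,\label{bilip}\\
C^{-1}[z]_\Lip\le\|u(0,\cdot)\|_\Lip\le[u]_\Lip\le C[z]_\Lip,\label{size}\\
\|u(0,\cdot)-\Psi_0z\|_\infty\le C[z]_\Lip^2 .\label{tangent}
\end{gather}
If $u(0,\cdot)=\phi+\chi c$ and $\tilde u(0,\cdot)=\tilde\phi+\chi\tilde c$, then
\begin{equation}\label{clip}
|c-\tilde c|+[z-\tilde z]_\infty\le C\|\phi-\tilde\phi\|_\infty .
\end{equation}
\end{proposition}
\textbf{Proof.} With $d=u-\tilde u$, equation (\ref{match}) gives
\[
\cO d=(\Theta_u+E)(z-\tilde z)+(\Theta_u-\Theta_{\tilde u})\tilde z .
\]
By Lemma \ref{clock} and (\ref{nl1}), the last term has norm at most $C\varepsilon[d]_q\le C\varepsilon[\cO d]_q$. Hence $[\cO d]_q\le C[z-\tilde z]_q$. Using (\ref{nl1}) again, we get
\begin{equation}\label{key}
\|d(0,\cdot)-\Psi_u(z-\tilde z)\|_q\le C\varepsilon[z-\tilde z]_q .
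\end{equation}
Together with Proposition \ref{inverse}, this gives (\ref{bilip}).

Next apply (\ref{invest}) to $\psi=\Psi_u(z-\tilde z)-\chi(c-\tilde c)$. By (\ref{key}), $\|\psi\|_\infty\le\|\phi-\tilde\phi\|_\infty+C\varepsilon[z-\tilde z]_\infty$, and (\ref{clip}) follows.

Finally, (\ref{nl2}) gives $[u]_\Lip\le C[z]_\Lip$ and $\|u(0,\cdot)-\Psi_uz\|_\Lip\le C[z]_\Lip^2$. Now (\ref{invest}), applied to $\psi=\Psi_uz$, yields (\ref{size}), and (\ref{strong}) yields (\ref{tangent}).\cqfd

The number $\varepsilon$ is now fixed.

\begin{proposition}\label{existence}
Every $z\in Z^\Lip$ with $[z]_\Lip$ small enough belongs to a matched pair. If $\delta$ is small enough, then for each $\phi\in\cD_\delta$ there are a unique matched pair $(u,z)$ and a unique $c\in\R^m$ with $u(0,\cdot)=\phi+\chi c$.
\end{proposition}
\textbf{Proof.} For small $\rho$, the set $\mathcal K_\rho=\{o:[o]_\Lip\le\rho\}$ is convex and compact for uniform convergence. On this set, uniform convergence is equivalent to convergence in $[\,\cdot\,]_2$. By Lemmas \ref{nl} and \ref{clock} and the Lipschitz bounds, $u=\mathcal U(o)$ and its clocks depend continuously on $o\in\mathcal K_\rho$, for uniform convergence. The first assertion follows from Schauder's theorem, applied to $o\mapsto\Theta_{\mathcal U(o)}z+Ez$ with $\rho=C[z]_\Lip$.

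Let $\phi\in\cD_\delta$. For $o\in\mathcal K_\rho$ and $u=\mathcal U(o)$, put
\[
\psi=\phi-(u-\cV_uo)(0,\cdot)+(0,b),
\]
where the constant $b\in\R^p$ is chosen so that $\psi_+(0)=Q\psi_-(0)$. By (\ref{nl2}), $\|\psi\|_\Lip\le C(\delta+\rho^2)$. Solve (\ref{inv}) with the background $u$, and set $o^*=\Theta_uz+Ez$. Then $[o^*]_\Lip\le C_0(\delta+\rho^2)$ for some constant $C_0$. For $\rho=2C_0\delta$ and small $\delta$, the map $o\mapsto o^*$ sends $\mathcal K_\rho$ into itself.

This map is continuous. Indeed, along a convergent sequence of outputs all the functions involved are bounded in Lipschitz norm. Every limit point solves the limiting problems (\ref{linear}) and (\ref{inv}), and their solutions are unique.

At a fixed point, $(u,z)$ is matched and $u(0,\cdot)=\phi+\chi c+(0,b)$. Both $u(0,\cdot)$ and $\phi$ satisfy (\ref{bc}), and $\chi(0)=0$. Hence $b=0$. Uniqueness of $(z,c)$ follows from (\ref{clip}). Uniqueness of $u$ then follows from (\ref{shift}) and (\ref{bilip}).\cqfd

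Denote the objects given by Proposition \ref{existence} by $u^\phi$, $z^\phi$ and $c(\phi)$. The feedback and the transformation are
\begin{equation}\label{law}
\cB(\phi)=u^\phi_-(0,1)=\phi_-(1)+c(\phi),\qquad \Phi(\phi)_j(x)=z^\phi_j(L_jx).
\end{equation}

\begin{rem}
Although $\phi_-(1)$ appears in (\ref{law}), the value $\cB(\phi)$ is unchanged when a state $\chi c$ is added to $\phi$. For a linear plant, (\ref{ceq}) shows that the boundary condition $\phi_-(1)=\cB(\phi)$ expresses each $\phi_k(1)$, $k\le m$, through finitely many other point values of $\phi$ and an integral of $\phi$.
\end{rem}

\section{Proof of Theorem \ref{main}}\label{proof1}

\subsection{Properties of the feedback and of the transformation}

By (\ref{clip}), $\cB$ is Lipschitz for $\|\cdot\|_\infty$ and $|c(\phi)|\le C\|\phi\|_\infty$. The set $\cM=\{\phi\in\cD_\delta:c(\phi)=0\}$ consists of those initial values of matched pairs which lie in $\cD_\delta$. Proposition \ref{existence} therefore gives (a).

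The estimates in (b) are (\ref{bilip})--(\ref{tangent}), with $\Phi_0=\Psi_0^{-1}$ under the identification of $z$ with $\gamma(0,\cdot)$. The first assertion of Proposition \ref{existence} and (\ref{size}) show that $\Phi(\cM)$ contains a ball of $X$ centered at $0$.

\subsection{The closed-loop system}

Let $\phi\in\cM\cap\cD_{\delta/C}$. By (\ref{size}), $u^\phi(t,\cdot)\in\cD_\delta$ for all $t\ge0$. By (\ref{shift}), this state belongs to $\cM$ and its signal is $z^\phi(\cdot+t)$. Thus $u^\phi$ is a closed-loop solution, and its image under $\Phi$ solves (\ref{target}).

For uniqueness we use the error estimate for Lipschitz semigroups, as in \cite[Chapter 2]{Br}. Let $v$ be any closed-loop solution with initial value $\phi$, and write $v(t)=v(t,\cdot)$. The trajectories $v(t+\cdot)$ and $u^{v(t)}$ are uniformly Lipschitz and have the same initial value. By finite speed of propagation, they still agree at time $h$ outside an interval of length $Ch$ next to $x=1$. On that interval they differ by at most $Ch$. Hence (\ref{shift}) and (\ref{bilip}) give
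\[
[z^{v(t+h)}-z^{v(t)}(\cdot+h)]_2\le C\|v(t+h)-u^{v(t)}(h,\cdot)\|_2\le Ch^{3/2}.
\]
Forward shifts do not increase $[\,\cdot\,]_2$. Summing over a partition of $[0,t]$ with step $h$, and letting $h\to0$, we obtain $z^{v(t)}=z^\phi(\cdot+t)$. By (\ref{bilip}), $v=u^\phi$. This proves (c).

\subsection{Necessity of the rank condition}\label{necessity}

Assume (a)--(c) and fix $T>T_{m+1}$. Let $\psi$ be Lipschitz, with $\psi_-=0$ and $\psi(0)=0$. For small $h>0$, property (a) provides a state $h\psi+\chi c_h\in\cM$ with $|c_h|\le Ch\|\psi\|_\infty$.

The target (\ref{target}) can be solved backward in time. So, by (b) and (c), this state is the value at time $T$ of a closed-loop solution $u^h$. On $[0,T]\times[0,1]$ we have $|u^h|\le Ch\|\psi\|_\infty$, and the Lipschitz norm of $u^h$ is $O(h)$. A subsequence of $u^h/h$ therefore converges to a Lipschitz solution $w$ of the linearized system, with
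\[
w_+(t,0)=Qw_-(t,0),\qquad w_+(T,\cdot)=\psi_+,\qquad |w|\le C\|\psi\|_\infty .
\]

For $i>m$ and $0\le s\le T_n$, let $x_i(s)$ be the position at time $T$ of the $i$-characteristic that leaves $x=0$ at time $T-s$. Then
\[
\psi_i(x_i(s))=w_i(T-s,0)+I_i(s),
\]
where $I_i$ is the integral of $(Mw)_i$ along this characteristic. By (\ref{parts}), $|I_i'|\le C\|\psi\|_\infty$. If a nonzero row vector $(k_i)_{i>m}$ annihilated $Q$, the function $\sum_ik_i\psi_i(x_i(s))$ would have Lipschitz constant at most $C\|\psi\|_\infty$. This fails for rapidly oscillating $\psi$. Hence $\operatorname{rank}Q=p$.\cqfd

\section{Proof of Theorem \ref{semi}}\label{proof2}

\subsection{Definitions}

Let $V_m=\{w\in\R^n:w_+=Qw_-\}$, and let $\zeta_k(w)=w_{m+k}$ for $k\le p$. If $m>p$, choose further linear forms $\zeta_{p+1},\dots,\zeta_m$. By the hypothesis on $Q$, we can arrange in all cases that $\zeta_1,\dots,\zeta_m$ are coordinates on $V_m$. So are $w_m,\dots,w_1$. A generic basis of $V_m$ has nonzero leading principal minors in both systems of coordinates. It spans a flag $\{0\}=V_0\subset\dots\subset V_m$ such that
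\begin{equation}\label{flag}
(\zeta_1,\dots,\zeta_k)\text{ and }(w_{m-k+1},\dots,w_m)\text{ are both coordinates on }V_k .
\end{equation}
For $m<k\le N$ put $V_k=V_{k-1}\oplus\R e_{m+k}$. Then $\zeta_1,\dots,\zeta_k$ are coordinates on $V_k$ for every $k\le N$.

In this section the outputs of a solution $u$ are
\[
o_k(t)=u_{m+k}(t,1)\quad(k\le p),\qquad o_k(t)=\zeta_k(u(t,0))\quad(k>p).
\]
Let $\mathcal T$ be the set of solutions of (\ref{sys}) along the characteristics, for $t\ge0$ and with traces locally in $L^2$, such that
\begin{equation}\label{T}
u(t,0)\in V_N\ \text{ for }t\ge0,\qquad u(t,0)\in V_{k-1}\ \text{ for }t\ge a_k\quad(1\le k\le N).
\end{equation}
These conditions imply (\ref{bc}), and $\mathcal T$ is invariant under forward shifts. We shall parametrize $\mathcal T$ first by the initial state and then by the target state.

All the problems below have the same form. Each component is integrated along its characteristics in a specified direction. It starts either from a transversal curve on which it is given, or from $x=0$. The values starting from $x=0$ are linear functions of the data and of the components arriving there, and these components start from given values. Finally, a function $H=\pm t+g(x)$ increases at a uniformly positive rate in all the directions of integration.

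As in the proof of Lemma \ref{back}, the Picard map is then a contraction for the norm $\sup_x\|e^{-\omega H}u(\cdot,x)\|_{L^q}$ when $\omega$ is large. No smallness is needed, because $F$ is globally Lipschitz. The unique solution, and the traces of its components on transversal curves, are Lipschitz functions of the data in $L^q$. The solution is continuous if the data are continuous and agree at the corners.

\subsection{The feedback}

This step follows the predictive idea of \cite{SA,SAC20}. Let $\Gamma_0=\{t=0\}$. For $1\le j\le m$, let $\Gamma_j$ be the $j$-characteristic from $(t,x)=(0,1)$ to $(T_j,0)$. Let $\Omega_j$ be the closed region between $\Gamma_j$ and $\Gamma_{j+1}$ if $j<m$, and let $\Omega_m$ be the closed region above $\Gamma_m$.

In $\Omega_j$, condition (\ref{T}) reads $u(t,0)\in V_{m-j}$. By (\ref{flag}), it expresses $u(t,0)$ linearly through the components $j+1,\dots,m$. We integrate these components from $\Gamma_j$ toward decreasing $x$. We integrate all the others toward increasing $x$, from $\Gamma_j$ or from $x=0$. The component $j$ starts only from $x=0$. We take $H=t+g(x)$ with
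\[
1/|\lambda_j|<g'<1/|\lambda_{j+1}|,
\]
where the lower bound is $0$ for $j=0$ and the upper bound is omitted for $j=m$.

Solving successively in $\Omega_0,\dots,\Omega_m$, we find that each $\phi\in L^2$ is the initial value of a unique $u\in\mathcal T$. Since $u(t,0)=0$ for $t\ge T_m$, uniqueness for the Cauchy problem in the $x$ direction gives $u=0$ for $t\ge\ell_1=T_m+T_{m+1}$. The map $\phi\mapsto o$ is Lipschitz in $L^q$.

Let $\cM_0$ be the set of continuous $\phi$ with $\phi(0)\in V_m$. For these data $u$ is continuous in $\Omega_0$. Suppose that $\cM_{j-1}$ has been defined, and that $u$ is continuous in $\Omega_0\cup\dots\cup\Omega_{j-1}$ for $\phi\in\cM_{j-1}$. Take the traces of $u$ on $\Gamma_j$ from this side. Let $w^*\in V_{m-j}$ have the same components $j+1,\dots,m$ as $u(T_j,0)$. Solve the $j$-th equation along $\Gamma_j$, with the other components given by their traces and with the value $w_j^*$ at $x=0$. Call its value at $x=1$ $\cB_j(\phi)$, and put
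\[
\cM_j=\{\phi\in\cM_{j-1}:\phi_j(1)=\cB_j(\phi)\}.
\]
By uniqueness for this ordinary differential equation and by (\ref{flag}), $\phi\in\cM_j$ if and only if $u(T_j,0)=w^*$. This is equivalent to $u(T_j,0)\in V_{m-j}$. It is exactly the condition for $u$ to remain continuous in $\Omega_0\cup\dots\cup\Omega_j$.

Each $\cB_j$ is Lipschitz for $\|\cdot\|_\infty$. We extend it to a Lipschitz function on $C^0([0,1])^n$. Whatever the extension, $\cM=\cM_m$, and this is the set of initial values of the continuous elements of $\mathcal T$. By shift invariance, these elements are closed-loop solutions.

Conversely, let $v$ be a continuous closed-loop solution. Suppose that $v(t,0)\in V_{m-i}$ for $t\ge T_i$ and all $1\le i<j$. Then, for each $t_0\ge0$, the function $v(t_0+\cdot,\cdot)$ solves the above problems in $\Omega_0,\dots,\Omega_{j-1}$ with the datum $v(t_0,\cdot)\in\cM$. Hence $v(t_0+T_j,0)\in V_{m-j}$. By induction $v\in\mathcal T$, so the closed-loop solution is unique.

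\subsection{The transformation}

For $0\le k\le N$, let $(P_k)$ be the following problem: find a solution of (\ref{sys}), vanishing for large $t$, with $u(t,0)\in V_k$ and with prescribed outputs $o_1,\dots,o_k$.

We integrate the components $m+1,\dots,m+\min(k,p)$ from $x=1$. We integrate all the others from $x=0$, where $u(t,0)$ is determined by $\zeta_1,\dots,\zeta_k$. We take $H=-t+g(x)$ with
\[
1/\lambda_{m+k+1}<g'<1/\lambda_{m+k}\qquad(k<p),
\]
omitting the upper bound for $k=0$. For $k\ge p$ we take $g=0$.

For $1\le k\le p$, let $\mathcal R_k(t_0)$ be the closed region above the $(m+k)$-characteristic through $(t_0,0)$. For $k>p$, let $\mathcal R_k(t_0)=\{t\ge t_0\}$. In both cases the region meets $x=1$ in $\{t\ge t_0+b_k\}$. By (\ref{speeds}), the paths of integration of $(P_{k-1})$ and of $(P_k)$ which end in $\mathcal R_k(t_0)$ lie entirely in it. So both problems are well posed in $\mathcal R_k(t_0)$, with no corner conditions. In the same way $(P_N)$ is well posed in $\{t\ge0\}$.

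Let $o=(o_1,\dots,o_N)$ be given for $t\ge0$ and vanish for $t\ge\ell_1$. Let $u^{k-1}$ solve $(P_{k-1})$ in $\mathcal R_k(-b_k)$ with the data $o_1,\dots,o_{k-1}$. Put
\begin{equation}\label{z}
z_k=o_k-(\text{$k$-th output of }u^{k-1}),\qquad t\ge0 .
\end{equation}
The subtracted term vanishes for $t\ge\ell_1$ and depends only on $o_1,\dots,o_{k-1}$. Hence $o\mapsto z$ is a bi-Lipschitz bijection of $L^q(0,\ell_1)^N$. It commutes with forward shifts, and $z$ is continuous on $[0,\infty)$ if and only if $o$ is.

Let $u$ solve $(P_N)$ with the data $o$. We claim that
\begin{equation}\label{claim}
u\in\mathcal T\quad\Longleftrightarrow\quad z_k(t)=0\ \text{ for }t\ge\ell_k,\ 1\le k\le N .
\end{equation}
We argue downward from $k=N$. At step $k$ we know that $u(t,0)\in V_k$ for $t\ge a_k$. For $k=N$ this is part of $(P_N)$, and for $k<N$ it follows from the previous step, since $a_{k+1}\le a_k$. Thus $u$ and $u^{k-1}$ both solve a problem $(P_k)$ in $\mathcal R_k(a_k)$, and their first $k-1$ outputs agree.

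If $z_k=0$ for $t\ge\ell_k$, their $k$-th outputs agree too. Then they coincide in $\mathcal R_k(a_k)$, and so $u(t,0)\in V_{k-1}$ for $t\ge a_k$. Conversely, if this last condition holds, they solve the same problem $(P_{k-1})$ in $\mathcal R_k(a_k)$. Then they coincide, and $z_k=0$ for $t\ge\ell_k$. This proves (\ref{claim}).

Given $\phi$, take the corresponding $u\in\mathcal T$ and define $\Phi(\phi)_k(x)=z_k(\ell_kx)$. By (\ref{claim}), $\Phi$ is a bijection. Its inverse consists in recovering $o$ from (\ref{z}), solving $(P_N)$ and evaluating at $t=0$. All these maps are Lipschitz in $L^q$, which gives (a).

The solution $u$ is continuous exactly when $z$ is continuous on $[0,\infty)$, that is, when $\Phi(\phi)$ is continuous and vanishes at $x=1$. This gives (b). Finally, shift invariance yields $\Phi(u(t,\cdot))_k(x)=z_k(t+\ell_kx)$, which solves (\ref{target2}). This gives (c).\cqfd

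\appendix
\renewcommand\theequation{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix A}

\textbf{Proof of Lemma \ref{back}.} First let $M=0$. For $i=i(j)>m$ we must have
\[
v_i(t,x)=o_j(\tau_i(1;t,x))-\int_x^1f_i(\tau_i(\xi;t,x),\xi)\,d\xi .
\]
Next, $y=v_-(\cdot,0)$ is determined by $\pi_jy=v_{i(j)}(\cdot,0)-g_{i(j)-m}$ for paired $j$, and by $\pi_jy=o_j$ for the other $j$. Finally, for $i\le m$,
\[
v_i(t,x)=y_i(\tau_i(0;t,x))+\int_0^xf_i(\tau_i(\xi;t,x),\xi)\,d\xi .
\]
Since $\tau_i-t\ge|\xi-x|/C$, Minkowski's inequality gives
\[
[v]_q\le C\big([o]_q+[g]_q+\omega^{-1}[f]_q\big),
\]
with $C$ independent of $\omega$. For large $\omega$, the term $Mv$ can therefore be included by contraction. The bound on $v(0,\cdot)$ follows from the same formulas and the change of variable $x\mapsto\tau_i(\xi;0,x)$.

If $f=0$, $g=0$ and $o$ is Lipschitz, the Picard iterates satisfy
\[
[\partial_tv^{k+1}]_\infty\le C[o']_\infty+C\omega^{-1}[\partial_tv^k]_\infty .
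\]
This bounds $v_t$, and the equation then bounds $v_x$.\cqfd

\noindent\textbf{Proof of Lemma \ref{smooth}.} This is a quantitative form of the compactness of off-diagonal couplings \cite{NRL}. By approximation we may assume $[o]_\Lip<\infty$, so that $v=\cV o$ is Lipschitz.

The difference $v-\cV^\circ o$ is given by the formulas above, with $f=Mv$ and zero boundary data. Its value at $(0,x)$ is thus a linear combination of integrals
\[
I(x)=\int M_{il}(\xi)\,v_l(\tau(\xi,x),\xi)\,d\xi,\qquad l\ne i .
\]
Here $\tau(\cdot,x)$ is the $i$-characteristic from $(0,x)$, or from a point $(\tau_j(0;0,x),0)$, to its exit from the strip.

Differentiate in $x$. Along this characteristic, the $l$-th equation gives
\[
\partial_tv_l=\frac1{\nu_i-\nu_l}\Big(\frac d{d\xi}v_l(\tau(\xi,x),\xi)-(Mv)_l\Big).
\]
The factor $M_{il}\,\partial_x\tau/(\nu_i-\nu_l)$ is bounded and uniformly Lipschitz in $\xi$, because $\partial_\xi\partial_x\tau=(\partial_t\nu_i)\,\partial_x\tau$. An integration by parts yields, for almost every $x$,
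\begin{equation}\label{parts}
|I'(x)|\le C\int|v(\tau(\xi,x),\xi)|\,d\xi+C\sum_{\text{endpoints}}|v_l| .
\end{equation}
The endpoints lie on $t=0$, $x=0$ or $x=1$, and they are bi-Lipschitz functions of the parameter. By Lemma \ref{back}, the right-hand side of (\ref{parts}) has $L^q$ norm at most $C[o]_q$.\cqfd

\renewcommand\theequation{B.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix B}

\textbf{Proof of Lemma \ref{nl}.} Let $P(x,u)$ be a $C^2$ matrix of left eigenvectors of $A(x,u)$, with $P(x,0)=I$. Write (\ref{sys}) as $u_x+A^{-1}u_t=A^{-1}F$. Since $|\tilde u_t|\le\varepsilon$, subtraction gives
\[
d_x+A^{-1}(x,u)d_t=Md+O(\varepsilon|d|).
\]
The matrix $P(x,u(t,x))-I$ and its first derivatives are $O(\varepsilon)$. Hence $v=P(x,u)d$ solves (\ref{linear}) with the background $u$, and with $f$, $g$ and $o-\cO d$ pointwise $O(\varepsilon|d|)$. Apply Lemma \ref{back} to $v-\cV_u\cO d$ and absorb the terms of order $\varepsilon$. We obtain
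\begin{equation}\label{B1}
[d-\cV_u\cO d]_q+\|(d-\cV_u\cO d)(0,\cdot)\|_q\le C\varepsilon[\cO d]_q .
\end{equation}
This proves (\ref{nl1}).

Let $o=\cO u$. Apply (\ref{B1}) with $q=\infty$, first to $\tilde u=0$ and then to $\tilde u=u(\cdot+h,\cdot)$. In both cases $\varepsilon$ may be replaced by $[u]_\Lip$. We get $[u]_\infty+[u_t]_\infty\le C[o]_\Lip$, and the equation gives the same bound for $u_x$.

Now let $w=\cV_uo$ and $\Delta_hw=w(\cdot+h,\cdot)-w$. The function $\Delta_hw$ solves (\ref{linear}) with the output $\Delta_ho$ and with a source of norm at most $Ch[u]_\Lip[o]_\Lip$. So both $\Delta_hw$ and, by (\ref{B1}), $\Delta_hu$ lie within $Ch[o]_\Lip^2$ of $\cV_u\Delta_ho$ in the norm $[\,\cdot\,]_\infty$. Consequently
\[
[u-w]_\infty+[u_t-w_t]_\infty\le C[o]_\Lip^2 .
\]
The two equations then bound $u_x-w_x$. This proves (\ref{nl2}).

It remains to construct $\mathcal U(o)$. Suppose first that $o$ is smooth and vanishes for large $t$. Since the rows $\pi_j$ are independent, the conditions (\ref{bc}) and $\cO u=o$ can be solved near the origin for $u_+(t,1)$ and $u_-(t,0)$. With zero data at a large time, they define a standard mixed problem in reversed time, whose compatibility conditions hold. It has a local $C^1$ solution, which can be continued as long as its $C^1$ norm stays small \cite{LY,Li}. The estimates above hold on every half-line $[t_0,\infty)$ with the same constants. If $[o]_\Lip$ is small, (\ref{nl2}) therefore keeps $[u]_\Lip$ below $\varepsilon$, and the solution reaches $t=0$.

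A general $o$ is a uniform limit of such functions with comparable norms. By Ascoli's theorem, a subsequence of the solutions converges uniformly, and their derivatives converge weakly-$*$. The limit is a small trajectory with output $o$. It is unique by (\ref{nl1}).\cqfd

\end{document}
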